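# The Complexity of the Regret Lower Bound in Deterministic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem-specific regret lower bound of a deterministic Markov Decision Process (MDP) is the value of a program with infinitely many constraints. Tranos and Proutiere showed how to evaluate it when the cycles of the MDP are disjoint. For Bernoulli rewards, we determine how far this can be extended. Once cycles overlap, computing the bound is NP-hard, already on a ring with doubled edges and one loop. On every deterministic MDP, however, it can be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Both results also hold when the learner does not know that the transitions are deterministic. Two examples mark the limits of the approximation scheme: unless P = NP, no constant factor is achievable if a single state-action pair has a random transition, or if rewards are attached to actions shared between states.

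## I. INTRODUCTION

A learner that performs well on every MDP of a class must keep testing decisions that it believes to be sub-optimal. On a given problem $\phi$, these tests cost a regret of at least $(C(\phi)-o(1))\log T$ over $T$ steps. The constant $C(\phi)$ is the least cost of an exploration plan that rules out every competing model.

Asymptotically optimal algorithms typically solve this minimization repeatedly and follow its solution, so it matters whether it can be solved efficiently. For bandits there is a closed formula [2]. For deterministic MDPs (DMDPs), Tranos and Proutiere [1] identify the infinite family of constraints as a limitation of their bound, and remove it when the cycles are disjoint.

In this work we ask what is possible without that assumption. A general DMDP may have exponentially many cycles, and a sample of one edge informs the learner about every cycle through it.

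### A. Related Work

Bounds of this form go back to [2], [3], [4]. Boone and Maillard [5] extended the bound of [1] to communicating MDPs, and Boone [6] showed that it is attained under conditions on the model class. The authors of [5] also prove $\Sigma_2^P$-hardness by a knapsack reduction in which the model class is part of the input. This does not settle the fixed classes considered here. In the episodic setting, [7] observes that unknown transitions lead to bilinear constraints.

The closest positive result is due to Cuvelier, Combes and Gourdin [8]. They use budgeted maximization to solve the analogous program for Gaussian combinatorial semi-bandits, including paths in acyclic graphs. Their running time is polynomial in the magnitude of the integer means, hence pseudo-polynomial, and their model has no transitions to learn.

We share the budgeted approach of [8], and borrow three further ideas: budget rounding from restricted shortest paths [9], optimization by separation [10], and the transfer of free transition mass to a state of maximal bias [11]. Number-partitioning reductions are known for path problems with given variances [12]. In our problem the variances depend on the exploration plan, which is itself optimized.

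### B. Contributions

We give a fully polynomial approximation scheme for the bound on every DMDP (Theorem 1). It also covers competing models with arbitrary random transitions, by reducing each of them to a path followed by a cycle.

We prove that this cannot be improved to exact evaluation, or to a running time polynomial in $\log(1/\varepsilon)$, unless P = NP (Theorem 2).

Finally, we construct two examples just outside the scope of the scheme for which every constant factor is NP-hard (Theorems 3 and 4).

## II. PROBLEM FORMULATION

In this section we define the constants to be computed and record their elementary bounds.

### A. Markov Decision Processes and Regret Constants

An MDP $\phi=(p,r)$ has $S$ states and a set $E$ of state-action pairs. The pair $e$ is available at state $e^-$, draws the next state from $p_e$, and pays a Bernoulli reward of mean $r_e\in(0,1)$. All MDPs are communicating, and inputs are rationals written in binary. We write $g=g_\phi$ for the optimal gain.

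The cone of invariant measures, which expresses the navigation constraints, and the cost of such a measure are
$$\mathcal N=\Big\{\eta\in\mathbb R_+^E:\ \sum_{e^-=s}\eta_e=\sum_e\eta_e\,p_e(s)\ \ \forall s\Big\},\qquad c(\eta)=\sum_e\eta_e(g-r_e).$$
A pair is *optimal* if it lies in the support of an invariant measure of cost zero. The set of optimal pairs is $E^\star$.

We use three standard facts [13, Ch. 8–9].

* **(F1)** There is a bias $h$ with $g+h(s)=\max_{e^-=s}\{r_e+p_eh\}$ for all $s$.
* **(F2)** The gain $g$ is the largest mean reward of an invariant probability measure. It is attained by the stationary law of a recurrent class of a deterministic stationary policy.
* **(F3)** If some $h$ satisfies $r_e+p_eh\le\gamma+h(e^-)$ for all $e$, then $g\le\gamma$.

**Definition 1.** A model $\psi=(p',q)$ is *confusing* if $p_e\ll p'_e$ for all $e$, it agrees with $\phi$ on $E^\star$, and $g_\psi>g$. Put $\mathrm{KL}_e=\mathrm{kl}(r_e,q_e)+\mathrm{KL}(p_e\|p'_e)$, where kl is the Bernoulli divergence. A measure $\eta\in\mathcal N$ is *feasible* for a class $\Phi$ if
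$$\sum_e\eta_e\mathrm{KL}_e\ge1\quad\text{for every confusing }\psi\in\Phi .$$
The regret constant $C(\phi;\Phi)$ is the infimum of $c(\eta)$ over feasible $\eta$.

In [1], [5], the condition $g_\psi>g$ is phrased as the absence of a common optimal policy. The two are equivalent. Indeed, the recurrent classes of a $\phi$-optimal policy are unchanged in $\psi$ and their union remains reachable from every state, so that policy has gain $g$ in $\psi$.

We write $C(\phi)$ for the constant of the class with $p'=p$. For a DMDP this is the bound of [1], with ties treated as in [5]. We write $\bar C(\phi)$ for the constant of the class of all MDPs on the same pairs. Clearly $C(\phi)\le\bar C(\phi)$.

### B. Graphs and Cycles

A DMDP is a strongly connected multigraph in which $e$ is an edge from $e^-$ to a state $e^+$. Cycles are simple. The cone $\mathcal N$ is generated by the cycles, and $E^\star$ is the union of those with mean reward $g$. Both $g$ and $E^\star$ can be computed in polynomial time.

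Let $Q$ be a common denominator of the means, and put $\Lambda=S^2Q$. Two distinct averages of at most $S$ multiples of $1/Q$ differ by at least $1/\Lambda$.

**Proposition 1.** *Let $\phi$ be a DMDP. For either class, every feasible $\eta$ can be replaced by a feasible measure of the same cost with $\|\eta\|_1\le\Lambda c(\eta)$. Moreover, $\bar C(\phi)\le\Gamma:=2\Lambda^2S|E|$.*

*Proof.* Decompose $\eta$ into cycles and discard the optimal ones. This affects neither cost nor feasibility. Each remaining cycle costs at least $1/\Lambda$ per unit of length, which gives the first claim.

Adding $1/\Lambda$ to the means outside $E^\star$ leaves the gain equal to $g$. Let $h$ be a bias of the modified problem. Since $h(e^-)\ge h(e^+)-1$ on every edge, its span is at most $S$.

Suppose that $\psi$ agrees with $\phi$ on $E^\star$ and that $\mathrm{KL}_e<1/(2\Lambda^2)$ for all $e$. Pinsker's inequality gives $q_e-r_e\le1/(2\Lambda)$, and $1-p'_e(e^+)\le\mathrm{KL}_e\le1/(2S\Lambda)$. Hence $q_e+p'_eh\le g+h(e^-)$ for all $e$, and $\psi$ is not confusing by (F3).

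Choose one cycle through each edge and give it weight $2\Lambda^2$. The sum of these cycles is therefore feasible, and it costs at most $\Gamma$. □

## III. APPROXIMATING THE BOUND FOR DETERMINISTIC MARKOV DECISION PROCESSES

In this section we replace confusing models by short walks, which can be searched by dynamic programming.

**Definition 2.** A *tilt* is a triple $(e,q,\beta)$ with $r_e\le q<1$ and $0<\beta\le1$, where $(q,\beta)=(r_e,1)$ if $e\in E^\star$. Its *price* is $\mathrm{kl}(r_e,q)+\log(1/\beta)$. For a walk $W$ of tilts $(e_i,q_i,\beta_i)$, $1\le i\le\ell$, let
$$f_i(v)=q_i-g+\beta_iv,\qquad f_W(v)=f_1\circ\dots\circ f_\ell(v)=:A_W+B_Wv .$$
A *witness* is one of the following:

1. a closed walk $Z$ with $B_Z=1$ and $A_Z>0$;
2. a possibly empty walk $P$ followed by a closed walk $Z$, with $B_Z<1$ and $f_P\big(A_Z/(1-B_Z)\big)>0$.

For $C(\phi)$ we use only witnesses of the first kind. For $\bar C(\phi)$ we use both kinds.

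**Theorem 1.** *Given any DMDP $\phi$ and a rational $\varepsilon\in(0,1/2)$, one can compute a feasible $\eta$ with $c(\eta)\le(1+\varepsilon)C(\phi)$ in time polynomial in the input size and $1/\varepsilon$. The same holds for $\bar C(\phi)$.*

*Proof.* We need two propositions. The first says that witnesses give valid constraints.

**Proposition 2.** *For every witness and every feasible $\eta$,*
$$\sum_{(e,q,\beta)}\eta_e\,\big[\mathrm{kl}(r_e,q)+\log(1/\beta)\big]\ge1,\tag{1}$$
*where the sum runs over the tilts of the witness, with multiplicity.*

*Proof.* Let $z$ be the first state of the witness. Add each tilt to $\phi$ as a new action at $e^-$. It has mean $q$, and it moves to $e^+$ with probability $\beta$ and otherwise restarts at $z$.

For the first kind, the counts of $Z$ form an invariant measure whose total reward in excess of $g$ is $A_Z>0$. For the second kind, follow $P$ and then repeat $Z$ until the first restart. The expected counts are finite because $B_Z<1$. They form an invariant measure whose excess reward is $f_P(A_Z/(1-B_Z))>0$.

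By (F2), the enlarged MDP has a recurrent class of gain above $g$ that uses one action per state. Substitute the tilts used in this class for the corresponding pairs of $\phi$. The result is a confusing model, with $p'=p$ for the first kind. Its divergence on each modified pair is at most the price of the tilt, so feasibility gives (1). □

The second proposition says that short witnesses of small bit length suffice. Let $0<\tau\le1/2$, and let $D>(S+1)\Lambda/\tau$ be a multiple of $Q$. A *grid tilt* has $q,\beta\in D^{-1}\mathbb Z$.

**Proposition 3.** *Let $\psi=(p',q)$ be confusing.*

*(a) If $p'=p$, some cycle of grid tilts, with prices at most $\mathrm{KL}_e+4\tau$, is a witness of the first kind.*

*(b) In general, there are grid tilts of at most $S$ distinct edges, with prices at most $\mathrm{KL}_e+4\tau$, that contain a witness. They still contain one if their means are increased and their parameters $\beta$ are decreased.*

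*Proof.* We may replace $q$ by $\max(q,r)$. Let $\bar q$ equal $r$ on $E^\star$ and $1$ elsewhere. Obtain $\tilde q$ by rounding $(1-\tau)q+\tau\bar q$ down to the grid. Then $r\le\tilde q<1$, and
$$\mathrm{kl}(r_e,\tilde q_e)\le\mathrm{kl}(r_e,q_e)+\log\tfrac1{1-\tau}\le\mathrm{kl}(r_e,q_e)+2\tau .$$

(a) Some cycle has $q$-mean above $g$. Its $\bar q$-mean is then at least $g+1/\Lambda$, so its $\tilde q$-mean is at least $g+\tau/\Lambda-1/D>g$.

(b) Put $\beta_e=p'_e(e^+)$, so that $\mathrm{KL}(p_e\|p'_e)=\log(1/\beta_e)$. Consider the MDP in which $e$ has mean $q_e$, moves to $e^+$ with probability $\beta_e$, and otherwise moves to a state chosen by the controller. Let $g'$ be its gain, and normalize its bias so that $\max h=h(z)=0$. By (F1),
$$g'+h(s)=\max_{e^-=s}\{q_e+\beta_eh(e^+)\}.\tag{2}$$
Since $p'_eh\le\beta_eh(e^+)$, fact (F3) gives $g'\ge g_\psi>g$. Equation (2) also gives $h(e^-)\ge h(e^+)-1$, so $-S\le h\le0$.

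Outside $E^\star$, obtain $\tilde\beta_e$ by rounding $(1-\tau)\beta_e$ up to the grid. On $E^\star$, put $\tilde\beta_e=1$. The tilts $(e,\tilde q_e,\tilde\beta_e)$ have the required prices. We claim that every edge attaining the maximum in (2) satisfies
$$\tilde q_e-g+\tilde\beta_eh(e^+)>h(e^-).\tag{3}$$
On $E^\star$ this follows from $g'>g$. Elsewhere,
$$\tilde q_e+\tilde\beta_eh(e^+)\ge(1-\tau)\big(g'+h(e^-)\big)+\tau-\tfrac{S+1}D\ge g+h(e^-)+\tau(1-g)-\tfrac{S+1}D,$$
and $1-g\ge1/\Lambda$ gives (3).

Follow maximizing edges from $z$ until a state $s$ repeats. This yields a path $P$ and a cycle $Z$ with at most $S$ edges in total. By (3), $f_Z(h(s))>h(s)$ and $f_P(h(s))\ge0$. If $B_Z=1$, then $Z$ is a witness. Otherwise $A_Z/(1-B_Z)>h(s)$, and $(P,Z)$ is a witness. Finally, since $h\le0$, inequality (3) persists when $\tilde q$ increases or $\tilde\beta$ decreases. □

We return to the theorem. Set
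$$U=\Lambda(\Gamma+1),\qquad\tau=\frac{\varepsilon}{12U},\qquad M=\lceil4S/\varepsilon\rceil,$$
and take the smallest admissible $D$. For each of the two terms of a grid price, fix a rational upper approximation within $\tau$, computable in polynomial time and exact when the term is zero. The *rounded constraint* of a witness is (1) with these approximations. It holds for every feasible $\eta$.

**Searching for a witness.** Let $\eta\ge0$ be rational with $\|\eta\|_1\le U$. For $e\notin E^\star$ and $0\le j<M$, bisection on the grid finds a mean $q_e(j)\ge r_e$ with two properties:

* its rounded reward price, multiplied by $\eta_e$, is at most $j/M$;
* every grid mean $q\ge r_e$ with $\eta_e(\mathrm{kl}(r_e,q)+\tau)\le j/M$ is at most $q_e(j)$.

Indeed, it suffices to find a value that has the first property and whose successor either fails it or equals $1$. Define $\beta_e(j)$ in the same way from $\log(1/\beta)$, with the order reversed. On $E^\star$, put $q_e(j)=r_e$ and $\beta_e(j)=1$.

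Give the tilt $(e,q_e(j),1)$ weight $j$, and the tilt $(e,q_e(j),\beta_e(j'))$ weight $j+j'$. We search for a witness made of these tilts, of total weight below $M$, whose parts have length at most $S$.

The maps $f_i$ are increasing. Hence, for given endpoints, weight limit and rational $v$, backward dynamic programming over state, length and weight maximizes $f_W(v)$ exactly in polynomial time. Using only tilts with $\beta=1$, this finds a witness of the first kind if there is one.

If there is none, and we are computing $\bar C$, fix a state $s$ and a limit $j<M$. Among closed walks at $s$ of weight at most $j$, those with $B_Z=1$ have $A_Z\le0$. Thus $\max_Zf_Z(v)>v$ if and only if some such walk has $B_Z<1$ and $A_Z/(1-B_Z)>v$. These ratios have polynomial bit length, so bisection on $v$ finds a walk with the largest ratio $v^\star$, or shows that none has $B_Z<1$. We then maximize $f_P(v^\star)$ over walks that end at $s$ and have weight at most $M-1-j$. Trying all $s$ and $j$ completes the search.

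**Approximate separation.** If a witness is found, then $\eta$ violates its rounded constraint, because its weight is below $M$. Otherwise we *accept* $\eta$.

Suppose that $\eta$ is accepted and that $\psi$ is a confusing model in the class. For each tilt $(e,q,\beta)$ supplied by Proposition 3, put
$$j=\lceil M\eta_e(\mathrm{kl}(r_e,q)+\tau)\rceil,\qquad j'=\lceil M\eta_e(\log(1/\beta)+\tau)\rceil,$$
omitting $j'$ and keeping $\beta=1$ when computing $C$. If these integers summed to less than $M$, the corresponding weighted tilts would contain a witness, and the search would have succeeded. Therefore
$$M\le M\sum_e\eta_e(\mathrm{KL}_e+6\tau)+2S,$$
which gives $\sum_e\eta_e\mathrm{KL}_e\ge1-\varepsilon$. Thus $\eta/(1-\varepsilon)$ is feasible whenever $\eta\in\mathcal N$ is accepted.

**Optimization.** Let $C$ denote the constant being computed. If $\eta=0$ is accepted, then $C=0$ and we return $0$. Otherwise there is a witness with at most $2S$ tilts, each of price at most $2\log D$. Propositions 1 and 2 then give $C\ge1/(4S\Lambda\log D)$.

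For $\gamma\le\Gamma+1$, let $\mathcal P_\gamma$ be the polytope of all $\eta\in\mathcal N$ with $\|\eta\|_1\le U$ and $c(\eta)\le\gamma$ that satisfy the rounded constraints of all grid witnesses with at most $2S$ tilts. By Proposition 1, it is nonempty if $\gamma>C$.

Given a separation oracle for a polytope whose inequalities have polynomial bit length, the ellipsoid method finds a point or certifies emptiness in polynomial time [10, Thm. 6.4.1]. Run it on $\mathcal P_\gamma$, checking the explicit constraints first and then calling our search. Stop at the first accepted point. Until then every answer is a valid separation, and any point of $\mathcal P_\gamma$ is accepted. The run therefore either proves $C\ge\gamma$ or gives a feasible measure of cost at most $\gamma/(1-\varepsilon)$.

Bisect $[0,\Gamma+1]$ until the endpoints are within a factor $1+\varepsilon$. By the lower bound on $C$, this takes polynomially many steps. We obtain a feasible measure of cost at most $\frac{1+\varepsilon}{1-\varepsilon}C$, and rescaling $\varepsilon$ finishes the proof. □

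Theorem 1 requires neither disjoint cycles nor a unique optimal cycle. Its running time depends on the gaps between cycles only through the bit length of the means.

## IV. HARDNESS FOR OVERLAPPING CYCLES

For disjoint cycles, [1] reduces the bound to one small convex program per cycle, which can be solved to high precision. We now show that high precision is out of reach under a very simple form of overlap.

A *doubled ring* has states $\mathbb Z_n$, two edges $(i,+)$ and $(i,-)$ from each $i$ to $i+1$, and a loop at state $0$.

**Theorem 2.** *Given a doubled ring $\phi$ with means in $[1/4,1/2]$ and a rational $\gamma$, it is NP-hard to decide whether $C(\phi)\ge\gamma$. Unless P = NP, no algorithm approximates $C(\phi)$ within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Both statements also hold for $\bar C(\phi)$.*

*Proof.* We reduce from PARTITION [14]: given positive integers $\alpha_0,\dots,\alpha_{n-1}$ with sum $N$ and $n\ge2$, is there $x\in\{\pm1\}^n$ with $\alpha\cdot x=0$? Let $K\ge100$ be an absolute integer constant, fixed below, and put
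$$t=\frac1{Kn^2N^2},\qquad a=\frac tN\,\alpha,\qquad\delta=t^3 .$$
Note that $\|a\|_1=t$. Give the loop mean $1/2$, and put
$$r_{(i,\pm)}=\tfrac12-\delta\big(\tfrac1n\pm a_i\big).$$
A sign vector $x$ selects a cycle of cost $\delta G(x)$, where $G(x)=1+a\cdot x$. Only the loop is optimal. We will show that, for both $C=C(\phi)$ and $C=\bar C(\phi)$,
$$\log\frac{\delta C}n=2n\|a\|_2^2-\min_x(a\cdot x)^2+O(n^2t^3).\tag{4}$$
All implied constants are absolute and independent of $K$.

**Reduction to a finite game.** A feasible $\eta$ is positive on every ring edge, since raising any one such mean by $2\delta$ is confusing. Hence $\eta_{(i,\pm)}=\lambda(1\pm y_i)/2$ for some $\lambda>0$ and $y\in(-1,1)^n$. Define
$$V(x)=\sum_i\frac1{\eta_{(i,x_i)}},\qquad I(\eta)=\min_x\frac{2\delta^2G(x)^2}{V(x)},\qquad J(x,y)=\frac{1+a\cdot y}{G(x)^2}\cdot\frac1n\sum_i\frac1{1+x_iy_i}.$$
Since $c(\eta)=\lambda\delta(1+a\cdot y)$, we have
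$$c(\eta)=\frac n\delta\,I(\eta)\max_xJ(x,y).\tag{5}$$

Raising each edge $e$ of the cycle $x$ by $\delta G(x)/(\eta_eV(x))$ brings its gain to $1/2$, and any further increase is confusing. All means involved lie within $2\delta$ of $1/2$, where $\mathrm{kl}(r,q)\le2(q-r)^2/(1-16\delta^2)$. Feasibility thus forces $I(\eta)\ge1-16\delta^2$, so
$$C(\phi)\ge(1-16\delta^2)\,\frac n\delta\,\inf_y\max_xJ(x,y).\tag{6}$$

For the other direction, take $y=-2na$ and choose $\lambda$ so that $I(\eta)=(1-\delta)^{-2}$. Since $|y_i|\le1/50$ and $G\le1.01$, every ring edge has $\eta_e\ge n/(4\delta^2)$.

Let $\psi=(p',q)$ agree with $\phi$ on the loop and satisfy $\sum_e\eta_e\mathrm{KL}_e<1$. The inequalities of Pinsker and Cauchy–Schwarz give, on every cycle $x$,
$$\sum_{e\in x}|q_e-r_e|\le\sqrt{V(x)/2}\le(1-\delta)\delta G(x).$$
Consequently the numbers $w_i=\max_\pm q_{(i,\pm)}-\frac12+\frac{\delta^2}{2n}$ satisfy $\sum_iw_i\le0$ and $\sum_i|w_i|\le3\delta$. Put $h(0)=0$ and $h(i)=w_i+\dots+w_{n-1}$ for $1\le i<n$. Then $w_i+h(i+1)\le h(i)$ for all $i\in\mathbb Z_n$, and $h$ has span at most $3\delta$.

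On a ring edge, $1-p'_e(e^+)\le\mathrm{KL}_e\le4\delta^2/n$. Hence
$$p'_eh\le h(e^+)+\frac{12\delta^3}n\le h(e^+)+\frac{\delta^2}{2n}.$$
It follows that $q_e+p'_eh\le\frac12+h(e^-)$ on all pairs, so $\psi$ is not confusing by (F3). Thus $\eta$ is feasible for the class of all MDPs, and (5) gives
$$\bar C(\phi)\le(1-\delta)^{-2}\,\frac n\delta\,\max_xJ(x,-2na).\tag{7}$$

**Value of the game.** Write $v=2n\|a\|_2^2-\min_x(a\cdot x)^2$. Suppose first that $\|y\|_1\le6nt$. Taylor expansion gives
$$\log J=-\Big(\frac yn+2a\Big)\cdot x+a\cdot y+\frac{\|y\|_2^2}n-\frac{(x\cdot y)^2}{2n^2}+(a\cdot x)^2+O(n^2t^3).$$
Substitute $u=y/n+2a$, which has $\|u\|_1\le8t$. Then
$$\log J=-u\cdot x+2n\|a\|_2^2-(a\cdot x)^2+R+O(n^2t^3),\tag{8}$$
where
$$R=-3n\,a\cdot u+n\|u\|_2^2+2(a\cdot x)(u\cdot x)-\tfrac12(u\cdot x)^2,\qquad|R|\le17nt\|u\|_1\le\tfrac12\|u\|_1 .$$
Taking $u=0$ shows that $\max_x\log J(x,-2na)=v+O(n^2t^3)$.

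Conversely, for every $y$ we exhibit an $x$ with $\log J\ge v-O(n^2t^3)$.

1. If $\|y\|_1>6nt$, choose $x_iy_i=-|y_i|$ for all $i$. Then $J\ge(1-t)(1+6t)/(1+t)^2$, so $\log J\ge2t\ge v$.
2. If $\|y\|_1\le6nt$ and $\|u\|_1\ge2t^2$, choose $u\cdot x=-\|u\|_1$. Since $(a\cdot x)^2\le t^2$, equation (8) gives $\log J\ge2n\|a\|_2^2-O(n^2t^3)$.
3. In the remaining case, choose a minimizer of $(a\cdot x)^2$, and replace it by $-x$ if needed so that $u\cdot x\le0$. Here $|R|\le34nt^3$, and (8) gives the claim.

Together with (6) and (7), this proves (4).

**Conclusion of the reduction.** The minimum in (4) is $0$ if a partition exists, and at least $t^2/N^2$ otherwise. The error term is $O(1/K)\,t^2/N^2$. Put
$$\gamma=\frac n\delta\Big(1+2n\|a\|_2^2-\frac{t^2}{2N^2}\Big).$$
For $K$ large enough, $\log(C/\gamma)$ is at least $t^2/(4N^2)$ in the first case and at most $-t^2/(4N^2)$ in the second. An approximation with $\varepsilon=t^2/(8N^2)$ separates the two cases. All these numbers have polynomial bit length. □

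The mechanism is visible in (8). The best exploration plan makes all $2^n$ cycles equally hard to reject to first order. At second order, the hardest cycle is the one that best balances the integers $\alpha_i$.

## V. EXAMPLES

In this section we show that approximation itself fails after either of two changes to the model. Both examples use the following construction.

The MDP has a root with a deterministic loop, and its transition graph becomes acyclic when the root is deleted. Some pairs other than the loop carry a *mark* in $\mathbb Z_m$, and every excursion from the root meets a mark. Put $L=80S^2$, let $0<\theta\le1/2$, and set $\delta=2^{-L}\theta$. Marked pairs have mean $1-\theta$. All other pairs have mean $g=1-\delta$, so only the loop is optimal.

Call $X\subseteq\mathbb Z_m$ *sufficient* if some deterministic stationary policy that avoids the loop meets only marks in $X$ when started at the root. For $\eta\in\mathcal N$, let $y_i$ be the total weight of the pairs marked $i$, and write $y(X)=\sum_{i\in X}y_i$. Then
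$$\tfrac12\theta\|y\|_1\le c(\eta)\le\theta\|y\|_1 .$$

**Proposition 4.** *Let $\eta\in\mathcal N$.*

*(a) If $X$ is sufficient, raising the pairs with marks in $X$ to mean $1-\delta/2$ gives a confusing model with $\sum_e\eta_e\mathrm{KL}_e\le\theta L\,y(X)$.*

*(b) Suppose that $\psi$ is confusing and gives probability at least $1/(4S)$ to every transition possible in $\phi$. Then $\sum_e\eta_e\mathrm{KL}_e\ge\frac12\theta L\,y(X)$ for some sufficient $X$.*

*Proof.* (a) The policy associated with $X$ now has gain above $g$. Moreover, $\mathrm{kl}(1-\theta,1-\delta/2)\le\theta\log(2\theta/\delta)\le\theta L$.

(b) Take the policy and stationary law $\mu$ given by (F2) for $\psi$. The recurrent class contains the root. It does not use the loop, which is unchanged and has gain $g$. Let $X$ be the sufficient set of marks that this policy can meet from the root in $\phi$.

Some state has mass at least $1/S$. From it, each pair that the policy can meet from the root in $\phi$ is reached in at most $2S$ transitions possible in $\phi$. Each such pair therefore has $\mu_e\ge\rho:=(4S)^{-2S-1}$. Since $\sum_e\mu_e(1-q_e)<\delta$, it also has $1-q_e<\delta/\rho$. If it is marked, then
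$$\mathrm{KL}_e\ge\theta\log\frac{\theta}{1-q_e}-\theta\ge\theta(L\log2+\log\rho-1)\ge\tfrac12\theta L .$$
In both examples below, pairs with the same mark have the same mean in every model of the class. The last bound thus holds on all pairs with a mark in $X$, and we sum it. □

### A. One Random Transition

We use a theorem of Guruswami and Lee [15] in the following form. For every fixed integer $\kappa\ge2$, it is NP-hard to distinguish hypergraphs that have $\kappa$ disjoint hitting sets from those in which every hitting set contains at least half of the vertices.

**Theorem 3.** *For MDPs in which all state-action pairs but one are deterministic, it is NP-hard to approximate $C(\phi)$, or $\bar C(\phi)$, within any constant factor.*

*Proof.* Let $H_1,\dots,H_k\subseteq\mathbb Z_m$ be the hyperedges, and put $H_0=\mathbb Z_m$. Besides its loop, the root has one action. It leads to a state $u_0$ with probability $1/2$, and to each of $u_1,\dots,u_k$ with probability $1/(2k)$. At $u_j$ there is an action leading to a state $v_i$ for each $i\in H_j$. The only action at $v_i$ has mark $i$ and returns to the root.

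Each mark occurs once, and the sufficient sets are exactly the hitting sets. Take $\theta=1/(2LS^4)$.

If there are $\kappa$ disjoint hitting sets, Proposition 4(a) forces $\|y\|_1\ge\kappa/(\theta L)$ for every feasible measure. Hence $C(\phi)\ge\kappa/(2L)$.

Suppose instead that every hitting set has at least $m/2$ vertices. Let $\eta$ be $8/(\theta L)$ times the expected counts of one excursion with uniformly random actions at the states $u_j$. The visits to $u_0$ alone give $y(X)\ge2/(\theta L)$ for every sufficient $X$. Every pair other than the loop has $\eta_e\ge8S^2$.

By Pinsker's inequality, a confusing model with $\sum_e\eta_e\mathrm{KL}_e<1$ changes each transition probability by at most $1/(4S)$. The positive probabilities of $\phi$ are at least $1/(2S)$, so Proposition 4(b) applies and gives a contradiction. Thus $\eta$ is feasible, and $\bar C(\phi)\le8/L$.

The two cases differ by a factor of at least $\kappa/16$, and $\kappa$ is arbitrary. □

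### B. Action-dependent Rewards

When rewards depend only on the state and every state has a loop, [1] recovers the formula of Lai and Robbins. Suppose instead that rewards depend only on the action. This is a bandit whose permitted sequences of arms are given by a known automaton. Let $\Phi_{\rm act}$ be the class of such models with the transitions of $\phi$.

For a formula of size $N$ built from AND and OR, let OPT be the least number of true variables in a satisfying assignment. Dinur and Safra [16] prove that, for every fixed $\xi>0$, it is NP-hard to approximate OPT within $2^{(\log N)^{1-\xi}}$.

**Theorem 4.** *For DMDPs with action-dependent rewards and every fixed $\xi\in(0,1)$, it is NP-hard to approximate $C(\phi;\Phi_{\rm act})$ within $2^{(\log S)^{1-\xi}}$.*

*Proof.* Index the variables by $\mathbb Z_m$, and use the standard series-parallel encoding of the formula. An occurrence of variable $i$ becomes an unmarked edge followed by an edge marked $i$. AND becomes series composition, and OR becomes parallel composition. A set satisfies the formula exactly when it contains all the marks of some source-sink path.

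Take $m$ copies of this graph, adding $\sigma$ to all marks in copy $\sigma\in\mathbb Z_m$. Identify all sources and sinks with the root. Edges marked $i$ use action $i$, and each unmarked edge has an action of its own. The sufficient sets are the translates of the satisfying sets. Take $\theta=1/2$.

Summing Proposition 4(a) over the $m$ translates of an optimal set shows that every feasible measure has $\mathrm{OPT}\cdot\|y\|_1\ge m/(\theta L)$. Conversely, the $m$ copies of any one path sum to an invariant measure with constant $y$. Scaled so that $y_i=2/(\theta L\cdot\mathrm{OPT})$, it is feasible by Proposition 4(b). Therefore
$$\frac m{2L\cdot\mathrm{OPT}}\le C(\phi;\Phi_{\rm act})\le\frac{2m}{L\cdot\mathrm{OPT}} .$$
Since $S=O(N^2)$, the result follows from [16] applied with $\xi/2$. □

## VI. CONCLUDING REMARKS

The regret lower bound of a DMDP is NP-hard to compute and has a fully polynomial approximation scheme, whether or not the learner knows that the transitions are deterministic. The disjointness assumption of [1] can thus be dropped entirely at the cost of a relative error $\varepsilon$, and this error is unavoidable in polynomial time unless P = NP.

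These results concern the evaluation of the bound as the MDP grows. They do not prevent a learner from attaining it on a fixed problem as $T\to\infty$. The scheme uses the ellipsoid method, and a combinatorial version would be preferable in practice. Finally, the examples of Section V use means exponentially close to one, and we leave open the approximability of those two classes when the means are bounded away from zero and one.
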